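# Confounding-Robust Values without the Horizon: Sharp Bounds under Low-Rank Markovian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for offline reinforcement learning allows an unobserved confounder to distort every transition probability by a factor of up to $\Lambda$. Over $T$ decisions, the probability of a trajectory can change by $\Lambda^T$. Bruns-Smith and Zhou asked when the effect on policy values is nevertheless independent of the horizon. We show that the *rank* of the observed transition kernel can take the place of the horizon. For a time-homogeneous kernel of rank $d$ on an arbitrary state space, with nonnegative rewards, the true and naively computed values of any stationary policy are within a factor $\Lambda^{4d-2}$ at every horizon. The same holds for optimal values. No mixing or reachability condition is needed. The constant is best possible for every $d$ and $\Lambda$, and we also find the best constants at every level of overlap. As a corollary, the classical entrywise perturbation theorem for Markov chains holds with rank in place of the number of states. For time-varying kernels of fixed rank $d$ and bounded total reward, the worst-case sensitivity does grow with the horizon, but only as $(\log T)^{\Theta(d)}$.

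**Key words:** offline reinforcement learning, sensitivity analysis, low-rank Markov decision processes, perturbation of Markov chains

## 1. Introduction

Historical records of treatment or pricing decisions rarely contain everything the decision-maker knew. Sensitivity analysis responds by bounding the influence of the missing information and reporting a range of policy values. In a sequential problem this influence acts at every step. A basic concern is that even weak confounding will then accumulate until the range is useless.

Bruns-Smith and Zhou (2023) make this concern precise. They show that, when the observed process is Markovian and a faithfulness condition holds, the marginal sensitivity model leads to a robust Markov decision process (MDP). The true transition probabilities lie within a factor $\Lambda$ of the observed ones, and bounds on values can be estimated by fitted-Q-iteration. In a linear-Gaussian example they find that $\Lambda$ and the horizon $T$ enter the cost of robustness separately. They leave open the question of when the scaling in $\Lambda$ is independent of the horizon (their Section 5.2).

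We answer this question for low-rank MDPs, the standard model of large state spaces with linear function approximation (Jin et al. 2020). Write $V_T$ for the value obtained by ignoring confounding. Bounding the likelihood ratio of whole trajectories shows that the true value is within a factor $\Lambda^T$ of $V_T$. For a time-homogeneous observed kernel of rank $d$, we prove that
$$
\Lambda^{-(4d-2)}\,V_T\;\le\;V_T^{\mathrm{true}}\;\le\;\Lambda^{4d-2}\,V_T\qquad\text{for every }T,
$$
and that neither constant can be improved.

**Example 1 (Rich records, few disease stages).** Suppose a patient's record and treatment determine the probabilities of $d$ disease stages, and the next record is drawn from a stage-specific distribution. Records may be continuous, and progression may be arbitrarily slow. The kernel has rank at most $d$. Take $d=3$, two equally likely treatments, $\Lambda=1.05$ and $T=500$. The trajectory likelihood ratio permits the value to be inflated by a factor of about $2\times10^5$. Theorem 1 limits the factor to $1.28$.

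**Example 2 (Rare adverse events).** Let the reward indicate entry into an absorbing state, such as death. The value is then the probability of the event by time $T$. Additive error bounds say little when this probability is small. Our bound is multiplicative, so it controls the risk ratio however rare the event is.

Section 2 sets up the problem. Section 3 states the main bound, its sharpness, and its form for Markov chains. Section 4 draws consequences for sensitivity analysis. Section 5 treats time-varying dynamics. Complete proofs are in the appendices.

### 1.1. Related Work

*Sequential sensitivity analysis.* The marginal sensitivity model is due to Tan (2006). Kallus and Zhou (2020), Bruns-Smith (2021) and Bruns-Smith and Zhou (2023) develop it for MDPs with memoryless confounders. For $\Lambda=1+\varepsilon$ and per-step rewards in $[0,1]$, Kausik et al. (2024) bound the error of fitted-Q-evaluation by $O(\varepsilon T^2)$. Under time-homogeneous rank $d$, Theorem 1 gives $O(\varepsilon dT)$. Namkoong et al. (2020) and Tan (2023) study confounders with memory, which our results do not cover.

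*Entrywise perturbation of Markov chains.* The closest earlier result is that of O'Cinneide (1993). It bounds the relative change in a stationary distribution by a power of the relative change in transition probabilities, with exponent proportional to the number of states. Such bounds also follow from the spanning-tree formulas of Freidlin and Wentzell (1984). Solan (2003) obtains related bounds for values of finite stochastic games, uniformly in the discount factor. Solan and Vieille (2003) and Thiede et al. (2015) give refinements for finite chains.

These results do not transfer by passing to a $d$-state latent chain. A rank-$d$ kernel need not have a nonnegative factorization of size $d$, and its perturbation may have infinite rank. We also allow finite horizons and perturbations that change over time.

*Horizon-free reinforcement learning.* Li et al. (2021) and Zhang et al. (2024) remove polynomial horizon dependence from statistical guarantees for tabular and linear MDPs, respectively. The latter control how optimal value functions vary with the remaining horizon, and we too exploit the structure of this variation. Our question concerns bias that persists with infinite data.

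*The coin problem.* Brody and Verbin (2010), Steinberger (2013) and Chattopadhyay et al. (2018) show that a time-varying automaton with boundedly many states can amplify the bias of a coin only polylogarithmically. For the upper bound in Section 5, our contribution is a reduction from rank $d$ to $O(d)$ states, after which we invoke their work. The lower bound there adapts their AND/OR amplification.

## 2. Problem Setup and Characterization

### 2.1. From confounding to an ambiguity set

Let $\mathcal S$ be a measurable space of observed states and $\mathcal A$ a finite action set. Rewards $r(s,a,s')$ are bounded, measurable and nonnegative, and $\gamma\in(0,1]$ is a discount factor. We write $q(f)$ for $\int f\,dq$.

Data are generated by a behavior policy $\pi^b_t(a\mid s,u)$ that may use an unobserved variable $U_t$. Let $\pi_t^b(a\mid s)$ be its observed marginal, and $P_t(\cdot\mid s,a)$ the observed transition kernel.

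**Assumption 1 (Memoryless, bounded confounding).** Given $S_t$, the confounder $U_t$ is independent of the past. For some $\Lambda>1$, the odds of $\pi_t^b(a\mid s,u)$ are within a factor $\Lambda$ of the odds of $\pi_t^b(a\mid s)\in(0,1)$.

Let $\pi_0\in[0,\frac12]$ be a lower bound on all the $\pi_t^b(a\mid s)$. The choice $\pi_0=0$ is always allowed. Put
$$
\alpha=\pi_0+(1-\pi_0)/\Lambda,\qquad \beta=\pi_0+(1-\pi_0)\Lambda,\qquad \Gamma=\beta/\alpha .
$$
Direct calculation gives
$$
\frac{\beta-1}{1-\alpha}=\Lambda,\qquad \Lambda\le\Gamma\le\Lambda^2. \tag{1}
$$
For a probability measure $p$, let $\mathcal B(p)$ be the set of probability measures $q$ with $\alpha p\le q\le\beta p$.

We use the following result of Bruns-Smith and Zhou (2023, Propositions 1–3). Under Assumption 1, policies that do not use $U_t$ face an MDP on $\mathcal S$ whose kernels satisfy
$$
P_t^m(\cdot\mid s,a)\in\mathcal B\big(P_t(\cdot\mid s,a)\big). \tag{2}
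$$
They also derive (2) with memorylessness replaced by Markovian observed marginals and faithfulness. Our upper bounds use only (2).

### 2.2. Low-rank marginals and robust values

A kernel has *rank at most $d$* if the measures $P(\cdot\mid s,a)$ span a linear space of dimension at most $d$. Equivalently, $P(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_i$ for signed measures $\mu_i$. The factors need not be known or nonnegative.

**Assumption 2 (Time-homogeneous low rank).** The observed kernel $P_t=P$ does not depend on $t$ and has rank at most $d$.

For a stationary policy $\pi$, define the lower value with $k$ steps remaining by $V_0^-=0$ and
$$
V_k^-(s)=\sum_a\pi(a\mid s)\min_{q\in\mathcal B(P(\cdot\mid s,a))}q\big(r(s,a,\cdot)+\gamma V^-_{k-1}\big). \tag{3}
$$
The upper value $V_k^+$ uses a maximum in place of the minimum. The nominal value $V_k$ uses $q=P(\cdot\mid s,a)$. The extrema are attained, measurably, by putting weights $\alpha$ and $\beta$ on the two sides of a quantile and an intermediate weight on ties. The three *optimal* values are defined by replacing $\sum_a\pi(a\mid s)$ with $\max_a$.

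By (2) and induction, the true value lies in $[V_T^-,V_T^+]$, even if $P^m_t$ varies with time. The robust bounds of Bruns-Smith and Zhou use subsets of our ambiguity sets, so they lie in this interval too.

## 3. Analysis and guarantees

### 3.1. Rank replaces the horizon

**Theorem 1 (Horizon-free bounds).** *Under Assumption 2, for every horizon $T$ and state $s$,*
$$
\alpha^2\,\Gamma^{-(2d-2)}\,V_T(s)\;\le\;V_T^-(s)\;\le\;V_T^+(s)\;\le\;\beta^2\,\Gamma^{2d-2}\,V_T(s).
$$
*This holds for the values of every stationary policy and for the optimal values. For $\pi_0=0$ the constants are $\Lambda^{-(4d-2)}$ and $\Lambda^{4d-2}$.*

In particular $V_T^+\le\Gamma^{4d-2}V_T^-$, and therefore
$$
V_T^+-V_T^-\;\le\;(4d-2)(\log\Gamma)\,V_T^+ . \tag{4}
$$
The horizon enters this bound only through the scale of the value itself.

Letting $T\to\infty$ gives the discounted infinite-horizon case. The theorem also covers $Q$ functions: adjoin an initial state at which every action has the transition law and reward of $(s,a)$, which does not change the rank.

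*Proof sketch.* We compare the two value functions using lines of geometrically increasing slope. For each slope, we find a time and a state at which one value most exceeds that multiple of the other. The Bellman equation forces the next-state distribution there to be localized, in a weighted sense, within a band of values. Every two bands supply one distribution and one test function. Because values increase with the remaining horizon, test functions built at different times remain compatible. A value ratio above the stated constant produces a strictly diagonally dominant matrix of size $d+1$, which contradicts the rank. See Appendix A.

### 3.2. Sharpness

**Theorem 2 (Both constants are best possible).** *Fix $d\ge1$, $\Lambda>1$, $\pi_0\in(0,\frac12]$ and $\delta>0$. There are two confounded MDPs with two actions, $3d$ observed states and the same observed distribution, satisfying Assumptions 1 and 2, with the following property. For some stationary policy, $\gamma=1$, and all large $T$, the ratio $V_T^{\mathrm{true}}/V_T$ is within $\delta$ of $\beta^2\Gamma^{2d-2}$ in the first model and within $\delta$ of $\alpha^2\Gamma^{-(2d-2)}$ in the second.*

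Letting $\pi_0\downarrow0$ shows that $\Lambda^{\pm(4d-2)}$ is sharp without an overlap condition. Thus the class of time-homogeneous models with given ranks has a horizon-free constant exactly when those ranks are bounded.

### 3.3. A perturbation theorem for Markov chains

When the reward depends only on the current state, one factor of $\Lambda$ is saved.

**Corollary 1 (Entrywise perturbation in terms of rank).** *Let $P$ be a Markov kernel of rank at most $d$. Let $K_0,K_1,\dots$ be Markov kernels with $\Lambda^{-1}P\le K_t\le\Lambda P$.*

1. *For every initial law, measurable set $B$ and horizon $T$, the expected numbers of visits to $B$ before time $T$ under $P$ and under $(K_t)$ are within a factor $\Lambda^{4d-3}$.*
2. *If $P$ has a unique invariant law $\nu$, every invariant law $\nu'$ of $K_0$ satisfies $\Lambda^{-(4d-3)}\nu\le\nu'\le\Lambda^{4d-3}\nu$.*

*The constant is best possible in both statements.*

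## 4. Connecting the bounds to sensitivity analysis

The first three consequences below hold under Assumptions 1 and 2.

*How much confounding would overturn a conclusion?* Suppose the nominal value of a stationary policy is $R>1$ times a known positive benchmark, such as the mean return in the data. By Theorem 1, confounding can remove this advantage only if
$$
\Lambda\ \ge\ R^{1/(4d-2)} .
$$
This is a sequential counterpart of the E-value of VanderWeele and Ding (2017). It requires only the nominal value and a bound on the rank.

*The price of the robust policy.* The population version of confounding-robust fitted-Q-iteration returns a policy whose true value is at least the optimal $V_T^-$. The true optimum over policies that do not use $U_t$ is at most the optimal $V_T^+$. The robust policy therefore earns at least a fraction $\Gamma^{-(4d-2)}$ of that optimum, at every horizon.

*Coverage transfers to worst-case dynamics.* Errors in a robust Bellman recursion propagate along worst-case kernels, so the data must cover the states those kernels reach. Suppose that for some measure $\mu$, under $P$,
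$$
\mathbb E\sum_{t<T}\gamma^t\,\mathbb I\{(S_t,A_t)\in B\}\le C\mu(B)
$$
for every policy and every $B$. Apply Theorem 1 to optimal values with reward $\mathbb I_B$. The same inequality then holds under every sequence of kernels in the ambiguity set, with constant $C\beta^2\Gamma^{2d-2}$.

*When the true kernel is the low-rank one.* For warm-starting an online algorithm, it is natural to assume instead that $P^m$ is time-homogeneous with rank $d$. The observed kernels may then vary with time and have any rank. They lie within a factor $\Lambda$ of $P^m$, and every kernel in their ambiguity sets lies within a factor $\Lambda^2$. Apply Theorem 1 with $P^m$ as the base kernel and $\pi_0=0$. Nominal values are within a factor $\Lambda^{4d-2}$ of the truth, and both robust bounds are within a factor $\Lambda^{8d-4}$.

## 5. Extension: time-varying dynamics

Now let kernels, rewards and Markov policies depend on $t$, and take $\gamma=1$. Values are defined by the corresponding version of (3).

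No horizon-free multiplicative bound is possible here, even at rank two. Suppose a unit survives each step with probability $\frac12$ and is paid only if it survives all $T$ steps. Its lower value is $\alpha^T$ times its nominal value. Additive sensitivity, however, remains small.

**Theorem 3 (Polylogarithmic growth).**

1. *Suppose each $P_t$ has rank at most $d$, and upper values are at most $1$ at every time and state. For every Markov policy, and for optimal values,*
$$
V_T^+-V_T^-\le C_d\,(\Gamma-1)\,(\log_2 2T)^{32d+6},
$$
*where $C_d$ depends only on $d$.*
2. *For every $d\ge4$ there is $c_d>0$ such that, for all large $T$, some model of this kind satisfies*
$$
\liminf_{\Lambda\downarrow1}\frac{V_T^+-V_T^-}{\Gamma-1}\ \ge\ c_d\,(\log_2T)^{\lfloor d/2\rfloor-1}.
$$

By contrast, (4) bounds the same ratio by $4d-2$ in the time-homogeneous case. Theorem 3 determines the exponent of $\log T$ up to a constant factor, and we have not optimized that factor.

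## 6. Conclusion

In a time-homogeneous low-rank model, the bias from memoryless confounding stops compounding at a level set by the rank, and Theorems 1 and 2 identify that level exactly. Time variation restores a dependence on the horizon, but only a polylogarithmic one. These are population-level statements about the worst case in each model class. A particular model may be much less sensitive, and robust fitted-Q-iteration remains the tool for computing its own bounds. The exact exponent in Theorem 3 is open.

## References

Brody J, Verbin E (2010) The coin problem and pseudorandomness for branching programs. *FOCS*.

Bruns-Smith D (2021) Model-free and model-based policy evaluation when causality is uncertain. *ICML*.

Bruns-Smith D, Zhou A (2023) Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662, revised version.

Chattopadhyay E, Hatami P, Reingold O, Tal A (2018) Improved pseudorandomness for unordered branching programs through local monotonicity. *STOC*.

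Forbes MA, Kelley Z (2018) Pseudorandom generators for read-once branching programs, in any order. arXiv:1808.06265.

Freidlin MI, Wentzell AD (1984) *Random Perturbations of Dynamical Systems* (Springer).

Jin C, Yang Z, Wang Z, Jordan MI (2020) Provably efficient reinforcement learning with linear function approximation. *COLT*.

Kallus N, Zhou A (2020) Confounding-robust policy evaluation in infinite-horizon reinforcement learning. arXiv:2002.04518.

Kausik C, Lu Y, Tan K, Makar M, Wang Y, Tewari A (2024) Offline policy evaluation and optimization under confounding. *AISTATS*.

Li Y, Wang R, Yang LF (2021) Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*.

Namkoong H, Keramati R, Yadlowsky S, Brunskill E (2020) Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623.

O'Cinneide CA (1993) Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65:109–120.

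Solan E (2003) Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability* 16:831–845.

Solan E, Vieille N (2003) Perturbed Markov chains. arXiv:math/0306248.

Steinberger J (2013) The distinguishability of product distributions by read-once branching programs. *CCC*.

Tan Z (2006) A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101:1619–1637.

Tan Z (2023) Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

Thiede E, Van Koten B, Weare J (2015) Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

VanderWeele TJ, Ding P (2017) Sensitivity analysis in observational research: introducing the E-value. *Annals of Internal Medicine* 167:268–274.

Zhang Z, Lee JD, Chen Y, Du SS (2024) Horizon-free regret for linear Markov decision processes. *ICLR*.

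*Table of contents*

- Appendix A proves a comparison principle and deduces Theorem 1.
- Appendix B proves Theorem 2 and Corollary 1.
- Appendix C proves Theorem 3.

## Appendix A: Proofs for the horizon-free bound

### A.1. A certificate of rank

**Lemma 1.** *Let $p^{(0)},\dots,p^{(d)}$ be probability measures and $g_0,\dots,g_d$ bounded measurable functions. Suppose $p^{(l)}(g_l)>0$ for every $l$, and $g_l+g_{l'}\le0$ pointwise whenever $l\ne l'$. Then the measures are linearly independent.*

*Proof.* At each point at most one of the functions is positive. Hence $\sum_{l'\ne l}(g_{l'})_+\le(-g_l)_+$, and
$$
p^{(l)}\big((g_l)_+\big)>p^{(l)}\big((-g_l)_+\big)\ge\sum_{l'\ne l}p^{(l)}\big((g_{l'})_+\big).
$$
The matrix with entries $p^{(l)}((g_{l'})_+)$ is strictly diagonally dominant, so it is invertible. ∎

### A.2. The comparison principle

Fix $0<\alpha_1\le1\le\beta_1$ and $0<\alpha_2\le1\le\beta_2$, and put
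$$
c_+=\beta_2-\alpha_1,\quad c_-=\beta_1-\alpha_2,\quad \omega=\frac{\beta_1}{\alpha_1},\quad \tau=\frac{\omega c_+}{c_-},\quad \kappa_0=\frac{\omega\beta_2}{\alpha_2}.
$$
Assume that $c_+,c_->0$ and $1\le\tau\le\kappa_0$.

Let $\mathcal P$ be a set of probability measures spanning a space of dimension at most $d$. Call a triple of probability measures $(p,q,q')$ *admissible* if $p\in\mathcal P$, $\alpha_1p\le q\le\beta_1p$, and $\alpha_2p\le q'\le\beta_2p$. Such a triple satisfies
$$
-c_-\,p\le q'-q\le c_+\,p. \tag{5}
$$

**Proposition 1.** *Let $X_k,Y_k$, for $0\le k\le T$, be bounded nonnegative measurable functions with $X_0=Y_0=0$ and $X_{k-1}\le X_k$. Suppose that for each $k\ge1$ and $s$ there are an admissible triple and a number $r\ge0$ with*
$$
X_k(s)\ge r+\gamma\,q(X_{k-1}),\qquad Y_k(s)\le r+\gamma\,q'(Y_{k-1}). \tag{6}
$$
*Then $Y_T\le(\beta_2/\alpha_1)\,\kappa_0^{2d-2}\,X_T$.*

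*Proof.* Fix $\kappa>\kappa_0$, and set $N=2d-2$ and $\sigma_j=\kappa^j$. Suppose that $Y_T>(\beta_2/\alpha_1)\sigma_NX_T$ at some state. We derive a contradiction, and the result follows by letting $\kappa\downarrow\kappa_0$.

Define
$$
M_k(\sigma)=\sup_s\{Y_k(s)-\sigma X_k(s)\},\qquad x_k=\inf_sX_k(s).
$$
Each $M_k$ is convex and nonincreasing, and $x_k$ is nondecreasing in $k$. For $\sigma\ge1$, the triple in (6) satisfies
$$
Y_k(s)-\sigma X_k(s)\le\gamma\{q'(Y_{k-1})-\sigma q(X_{k-1})\}. \tag{7}
$$

**Step 1: choosing times and supporting lines.** Since $\beta_2/\alpha_1=1+c_+/\alpha_1$, the inequality
$$
M_k(\sigma_N)>(c_+/\alpha_1)\sigma_Nx_k
$$
holds at $k=T$. Let $k^*\ge1$ be the first index at which it holds. Set
$$
k_N=t_N=k^*-1,\qquad x=x_{t_N},\qquad m_N=(c_+/\alpha_1)\sigma_Nx .
$$
Then $M_k(\sigma_N)\le m_N$ for all $k\le k_N$.

Choose states $s,s_*$ with
$$
Y_{k^*}(s)-\sigma_NX_{k^*}(s)>(c_+/\alpha_1)\sigma_NX_{k^*}(s_*).
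$$
Let $(p_N,q_N,q_N')$ and $(p_*,q_*,q_*')$ be their triples. By (6) and (7),
$$
q_N'(Y_{t_N})-\sigma_Nq_N(X_{t_N})>(c_+/\alpha_1)\sigma_N\,q_*(X_{t_N})\ge m_N+c_+\sigma_N\,p_*(X_{t_N}-x).
$$
We can therefore fix a number $z_N>p_*(X_{t_N})\ge x$ such that
$$
q_N'(Y_{t_N})-\sigma_Nq_N(X_{t_N})>m_N+c_+\sigma_N(z_N-x). \tag{8}
$$

For $j=N-1,\dots,0$ in turn, let $m_j=\max_{k\le k_{j+1}}M_k(\sigma_j)$. Let $k_j$ be the first maximizer, and set $t_j=k_j-1$.

These maxima are positive. If $m_{N-1}\le0$, then $Y_{t_N}\le\sigma_{N-1}X_{t_N}$. Since $q_N'\le(\beta_2/\alpha_1)q_N\le\kappa q_N$, the left side of (8) would be nonpositive, which is impossible. For $j\le N-2$, we have $m_j\ge M_{k_{j+1}}(\sigma_{j+1})=m_{j+1}$.

Thus $0\le t_0\le\dots\le t_N$. By construction,
$$
M_k(\sigma_j)\le m_j\qquad\text{whenever }k\le k_i\text{ and }j\ge i-1, \tag{9}
$$
for $i,j\in\{0,\dots,N\}$.

**Step 2: bands of values.** Let $L_j(z)=m_j+\sigma_jz$. For $j<N$, the lines $L_j$ and $L_{j+1}$ cross at
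$$
z_j=\frac{m_j-m_{j+1}}{\sigma_{j+1}-\sigma_j}.
$$
For $1\le i\le N-1$, the convex function $M_{k_i}$ equals $m_i$ at $\sigma_i$. By (9), it is at most $m_{i\pm1}$ at $\sigma_{i\pm1}$. Comparing difference quotients gives $z_i\le z_{i-1}$.

Put $z_{-1}=\infty$. Define the bands $I_j=[z_j,z_{j-1}]\cap\mathbb R$ for $j<N$, and $I_N=(-\infty,z_{N-1}]\cap\mathbb R$. They run from right to left and cover the line. The function $\min_{j\ge i-1}L_j$ equals $L_j$ on $I_j$ for $j\ge i$, and equals $L_{i-1}$ to the right of $I_i$.

**Step 3: a localized measure for each band.** Fix $i$, and abbreviate $X=X_{t_i}$ and $Y=Y_{t_i}$. Let $C$ be the point of $I_i$ nearest to $X$. Let $D_0=(X-z_{i-1})_+$, and for $1\le n\le N-i$ let $D_n$ be the length of $I_{i+n}\cap[X,\infty)$. Then
$$
X=C+D_0-\sum_{n\ge1}D_n,\qquad |X-C|=\sum_{n\ge0}D_n .
$$
Define
$$
e_i=\frac{c_-}{\omega}D_0+\omega c_+\sum_{n\ge1}\kappa^{n-1}D_n,\qquad
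w_i=\begin{cases}c_+(C-z_i),&i\text{ even},\\ c_-(z_{i-1}-C),&i\text{ odd}.\end{cases}
$$
We claim that some $p_i\in\mathcal P$ satisfies
$$
p_i(e_i)<p_i(w_i). \tag{10}
$$

By (9) and Step 2, $Y\le m_i+\sigma_i(C+D_0/\kappa-\sum_{n\ge1}\kappa^nD_n)$. For any admissible triple it follows that
$$
\begin{aligned}
\frac{q'(Y)-\sigma_iq(X)-m_i}{\sigma_i}
&\le(q'-q)(C)-\Big(\alpha_1-\frac{\beta_2}{\kappa}\Big)p(D_0)-\sum_{n\ge1}(\alpha_2\kappa^n-\beta_1)\,p(D_n)\\
&\le(q'-q)(C)-p(e_i)-\eta\,p(|X-C|),
\end{aligned} \tag{11}
$$
where $\eta=\min\{\beta_2(\kappa_0^{-1}-\kappa^{-1}),\ \alpha_2(\kappa-\kappa_0)\}>0$. The second line uses
$$
\alpha_1-\frac{\beta_2}{\kappa_0}=\frac{c_-}{\omega},\qquad \alpha_2\kappa_0-\beta_1=\omega c_+,\qquad \alpha_2\kappa^n-\beta_1\ge\kappa^{n-1}(\alpha_2\kappa-\beta_1).
$$

*Case $i=N$.* Equations (8) and (11) give
$$
0<c_+(z_N-x)+p_N(e_N)<(q_N'-q_N)(C).
$$
So $C=\min(X,z_{N-1})$ is not constant. Hence $z_{N-1}>x$ and $C\ge x$. By (5), the right side is at most $c_+p_N(C-x)$. Since $N$ is even, this proves (10). It also shows that $z_N<z_{N-1}$, so $z_N\in I_N$.

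*Case $i<N$.* Here $w_i\ge0$, and (5) gives $(q'-q)(C)\le p(w_i)$. Because $k_i$ is the first maximizer, $\delta:=m_i-M_{t_i}(\sigma_i)$ is positive.

For $0<\varepsilon<m_i$, choose $s$ with $Y_{k_i}(s)-\sigma_iX_{k_i}(s)>m_i-\varepsilon$. By (7), its triple satisfies
$$
q'(Y)-\sigma_iq(X)>m_i-\varepsilon. \tag{12}
$$
Then (11) yields $p(e_i)+\eta\,p(|X-C|)\le p(w_i)+\varepsilon$.

Suppose this $p$ fails (10). Then $p(|X-C|)\le\varepsilon/\eta$, and so $p(w_i)\le p(e_i)=O(\varepsilon)$. It follows that $p(|X-\zeta|)=O(\varepsilon)$, where $\zeta$ is the endpoint of $I_i$ appearing in $w_i$. The implied constants depend on neither $\varepsilon$ nor the triple.

On the other hand, $Y\le m_i-\delta+\sigma_iX$. Together with (12) and (5), this gives
$$
\delta-\varepsilon<\sigma_i\,(q'-q)(X-\zeta)=O(\varepsilon).
$$
This is false for small $\varepsilon$, which proves (10).

**Step 4: rescaling the value axis.** Let $H$ be a continuous function with slope $h_j$ on $I_j$, where
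$$
h_0=1,\qquad h_{j+1}=\begin{cases}\omega h_j,&j\text{ even},\\ \tau h_j,&j\text{ odd}.\end{cases}
$$
Since $\omega$ and $\tau$ lie in $[1,\kappa]$, the function $H$ is increasing and concave. Write $c_i=c_+$ for even $i$ and $c_i=c_-$ for odd $i$. For either parity, the definition of $\tau$ gives
$$
h_{i-1}=\frac{h_i}{c_i}\cdot\frac{c_-}{\omega},\qquad h_{i+n}\le\frac{h_i}{c_i}\cdot\omega c_+\kappa^{n-1}\quad(n\ge1),
$$
whenever these indices exist. Therefore, in the notation of Step 3,
$$
|H(X)-H(C)|\le(h_i/c_i)\,e_i. \tag{13}
$$

**Step 5: the test functions.** Put $y_j=H(z_j)$, so that $y_0\ge\dots\ge y_N$. Define the 1-Lipschitz functions
$$
\varphi_0(y)=y-y_0,\qquad \varphi_l(y)=\min\{y-y_{2l},\ y_{2l-2}-y\}\quad(1\le l<d),\qquad \varphi_d(y)=y_N-y .
$$
Set $i(0)=0$ and $i(d)=N$. For $1\le l<d$, set $i(l)=2l$ if $y_{2l-1}\le(y_{2l}+y_{2l-2})/2$, and $i(l)=2l-1$ otherwise. This choice places $H(I_{i(l)})$ on one side of the peak of $\varphi_l$. Consequently, for $l<d$ and $i=i(l)$,
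$$
\varphi_l(H(C))=(h_i/c_i)\,w_i .
$$

Let $g_l=\varphi_l(H(X_{t_{i(l)}}))$. Take $p^{(l)}=p_{i(l)}$ for $l<d$, and $p^{(d)}=p_*$. For $l<d$ and $i=i(l)$, equations (13) and (10) give
$$
p^{(l)}(g_l)\ge(h_i/c_i)\,p_i(w_i-e_i)>0 .
$$
Jensen's inequality gives $p^{(d)}(g_d)\ge H(z_N)-H(p_*(X_{t_N}))>0$.

Finally, let $l<l'$. Then $t_{i(l)}\le t_{i(l')}$, so $X_{t_{i(l)}}\le X_{t_{i(l')}}$. Also $y_{2l'-2}\le y_{2l}$. Hence
$$
g_l+g_{l'}\le\big(H(X_{t_{i(l)}})-y_{2l}\big)+\big(y_{2l'-2}-H(X_{t_{i(l')}})\big)\le0 .
$$
By Lemma 1, $\mathcal P$ contains $d+1$ linearly independent measures. This is the required contradiction. ∎

### A.3. Proof of Theorem 1

Let $\mathcal P$ be the convex hull of the measures $P(\cdot\mid s,a)$. Both $V_k$ and $V_k^-$ are nondecreasing in $k$, because each is obtained by iterating a monotone operator that maps $0$ to a nonnegative function.

For a stationary policy, at state $s$ let $p=\sum_a\pi(a\mid s)P(\cdot\mid s,a)$, and let $r$ be the nominal expected one-step reward. Averaging the extremal measures in (3) over actions gives an element of $\mathcal B(p)$. The associated expected reward lies in $[\alpha r,\beta r]$. For optimal values, use in place of $\pi(\cdot\mid s)$ an action attaining the maximum for $Y_k(s)$ below. In both cases, (6) holds with either of the following choices.

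*Upper bound.* Take $X=V$ and $Y=V^+/\beta$, with $(\alpha_1,\beta_1)=(1,1)$ and $(\alpha_2,\beta_2)=(\alpha,\beta)$. By (1), $\tau=\Lambda$ and $\kappa_0=\Gamma\ge\tau$. Proposition 1 gives $V_T^+/\beta\le\beta\,\Gamma^{2d-2}V_T$.

*Lower bound.* Take $X=V^-/\alpha$ and $Y=V$, with $(\alpha_1,\beta_1)=(\alpha,\beta)$ and $(\alpha_2,\beta_2)=(1,1)$. Now $\kappa_0=\Gamma$ and $\tau=\Gamma/\Lambda\in[1,\Gamma]$. Proposition 1 gives $V_T\le\alpha^{-1}\Gamma^{2d-2}\,V_T^-/\alpha$. ∎

## Appendix B: Proofs of sharpness and of the Markov chain bound

### B.1. Proof of Theorem 2

*The observed kernel.* For $j=1,\dots,d$, let level $j$ consist of three states $j^0,j^+,j^-$. For small $\varepsilon>0$, put
$$
\mu_j=(1-2\varepsilon)\delta_{j^0}+\varepsilon\delta_{j^+}+\varepsilon\delta_{j^-},
$$
with $\mu_0=\mu_1$ and $\mu_{d+1}=\mu_d$. Define
$$
P(\cdot\mid j^0)=\mu_j,\quad P(\cdot\mid j^+)=(1-\varepsilon^2)\mu_j+\varepsilon^2\mu_{j+1},\quad P(\cdot\mid j^-)=(1-\varepsilon)\mu_j+\varepsilon\mu_{j-1}.
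$$
This kernel is irreducible and has rank $d$. The transition $d^+\to d^+$ earns reward $1$, and all other transitions earn $0$.

*The true kernel.* Let $(\theta,\theta')$ be one of $(1,1)$, $(\beta,\alpha)$ and $(\alpha,\beta)$. Obtain $K$ from $P$ by modifying each row of level $j$ as follows:

- Multiply the probabilities of $j^+$ and of all states in level $j+1$ by $\theta$.
- Multiply the probabilities of $j^-$ and of all states in level $j-1$ by $\theta'$.
- Give the remaining mass to $j^0$.

The probability of $j^0$ changes by a factor $1+O(\varepsilon)$. So $\alpha P\le K\le\beta P$ for small $\varepsilon$.

Let $\nu$ be the stationary law of $K$, and $\nu_j$ the mass of level $j$. The flow into level $j$ equals the flow out, which is $O(\varepsilon)\nu_j$. A fraction $\varepsilon$ of this inflow lands on each of $j^\pm$. Adding the flow from within the level gives
$$
\nu(j^+)=\theta\varepsilon\nu_j\,(1+O(\varepsilon)),\qquad \nu(j^-)=\theta'\varepsilon\nu_j\,(1+O(\varepsilon)).
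$$
Balance between adjacent levels reads $\theta\varepsilon^2\,\nu(j^+)=\theta'\varepsilon\,\nu((j+1)^-)$. Hence $\nu_{j+1}/\nu_j=\varepsilon(\theta/\theta')^2(1+O(\varepsilon))$ and $\nu_1=1+O(\varepsilon)$. It follows that
$$
\nu(d^+)=\theta\,(\theta/\theta')^{2d-2}\,\varepsilon^d\,(1+O(\varepsilon)). \tag{14}
$$
The long-run average reward is $\theta\varepsilon\,\nu(d^+)$. Let $T\to\infty$ and then $\varepsilon\to0$. The ratio of the values under $K$ and $P$ tends to $\theta^2(\theta/\theta')^{2d-2}$, which gives the two claimed constants.

*Realization by a confounder.* Draw $U_t\sim K(\cdot\mid S_t)$. Under action $1$, set $S_{t+1}=U_t$. Under action $0$, draw $S_{t+1}\sim P(\cdot\mid S_t)$ independently of $U_t$. Let
$$
\pi^b(1\mid s,u)=\pi_0\,P(u\mid s)/K(u\mid s).
$$
The odds against action $1$ lie between $(\alpha-\pi_0)/\pi_0$ and $(\beta-\pi_0)/\pi_0$. These equal $\Lambda^{-1}$ and $\Lambda$ times $(1-\pi_0)/\pi_0$. The marginal probability of action $1$ is $\pi_0$, so Assumption 1 holds. The observed kernel is $P$ for both actions, whatever $K$ is. The policy that always takes action $1$ has true kernel $K$. ∎

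### B.2. Proof of Corollary 1

Repeat Section A.3 with $\pi_0=0$, $\gamma=1$ and reward $\mathbb I_B(s)$. The one-step reward is now unaffected by the perturbation, so $V^+$ and $V^-$ need not be divided by $\beta$ and $\alpha$. Proposition 1 gives the factor $\Lambda\cdot\Lambda^{2(2d-2)}=\Lambda^{4d-3}$ in each direction. This proves part 1.

For part 2, start both chains from $\nu'$, use $K_0$ at every step, and divide the expected visit counts by $T$. The averages $T^{-1}\sum_{t=1}^T\nu'P^t$ form a bounded sequence in a finite-dimensional space, and every limit point is $P$-invariant. They therefore converge to $\nu$, and the claim follows.

Equation (14), with $(\alpha,\beta)=(\Lambda^{-1},\Lambda)$, shows sharpness in both parts. ∎

## Appendix C: Proofs for time-varying dynamics

### C.1. Martingales with few values

A read-once branching program of width $w$ and length $n$ reads $n$ bits in order. It has at most $w$ states at each time, updates by time-dependent deterministic rules, and outputs a bit. We use the following theorem of Chattopadhyay et al. (2018), also stated as Theorem 3.2 in Forbes and Kelley (2018). If $B:\{-1,1\}^n\to\{0,1\}$ is computed by such a program and $\xi$ is uniform, then
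$$
\sum_{i=1}^n\big|\mathbb E[B(\xi)\xi_i]\big|\le C_w(\log_22n)^w. \tag{15}
$$

**Lemma 2.** *Let $N_0,\dots,N_n$ be a martingale with constant $N_0$ and $N_n\in\{0,1\}$, taking at most $w$ values at each time. Then $\sum_j\mathbb E|N_{j+1}-N_j|\le C_w'(\log_22n)^{2w+1}$.*

*Proof.* Replace $N$ by the Markov chain with the same laws of consecutive pairs. This is again a martingale. Each transition can be sampled by at most $w$ Bernoulli trials, one for each possible target, with the last certain to succeed.

Round the trial probabilities to $b=\lceil\log_2(3n^2w)\rceil$ binary digits. This changes the law of the path by at most $nw2^{-b}$ in total variation, and each conditional probability of ending at $1$ by at most the same amount. So the sum in the lemma differs by at most $1$ from the corresponding sum for the conditional acceptance probabilities of the rounded chain.

Simulate the rounded chain with fair bits, processing source states one at a time. A trial compares $b$ bits with the digits of its probability, which requires one extra "undecided" state. Counting $w$ sources and $w$ targets, the program has width $2w+1$ and length at most $nw^2b$. Refining time in this way can only increase the sum of absolute increments.

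At each state, relabel the two outgoing edges so that $+1$ leads to the larger acceptance probability. This preserves the law of the walk. The expected absolute increment at step $i$ now equals $\mathbb E[B(\xi)\xi_i]$. Apply (15). ∎

### C.2. From low rank to few values

For a finite set $Z\subset[0,2]$ containing $0$ and $2$, let $R_Zf$ be the linear interpolation of $f$ on $Z$. Thus $R_Zf(x)$ is the mean of $f$ after unbiased random rounding of $x$ to its neighbors in $Z$.

**Lemma 3.** *Let $\mathcal Q$ be a set of laws on $[0,2]$. Suppose each $q\in\mathcal Q$ satisfies $p\le q\le2p$ for some measure $p$ in a fixed space of dimension at most $d$. There is such a set $Z$, with $|Z|\le16d+2$, for which*
$$
q(f)\le\tfrac12f(x)+\tfrac12R_Zf(x) \tag{16}
$$
*for every bounded concave $f$ and every $q\in\mathcal Q$, where $x$ is the mean of $q$.*

*Proof.* Write $y$ for the variable of integration, and let $J_q(c)=q((y-c)_+)-(x-c)_+\ge0$. For the law on $\{a,b\}$ with mean $x$, this function vanishes outside $(a,b)$. Inside, it equals
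$$
G_{a,b}(x,c)=\frac{(\min(x,c)-a)\,(b-\max(x,c))}{b-a}.
$$
Call $[a,b]\subset[0,2]$ *bad* if $J_q(c)<\frac12G_{a,b}(x,c)$ for some $q\in\mathcal Q$ with mean $x\in(a,b)$ and some $c\in(a,b)$.

Consider a bad interval with $c\ge x$, and put $m=q((y-a)_+)\ge x-a$. For $y\ge b$ we have $y-a\le\frac{b-a}{b-c}(y-c)$. Therefore
$$
q\big((y-a)\mathbb I\{y\ge b\}\big)<\tfrac12(x-a)\le m/2 .
$$
It follows that $q((y-a)\mathbb I\{a<y<b\})>m/2$, while $q(|y-a|)\le2m$. So the signed measure $(y-a)\,p(dy)$, normalized to have total variation norm $1$, gives mass at least $\frac18$ to $(a,b)$. If $c<x$, the reflected argument applies to $(b-y)\,p(dy)$.

All these signed measures lie in a space of dimension at most $2d$. Given $n$ disjoint bad intervals, form the matrix whose $(i,j)$ entry is the mass that the $i$th measure gives to the interior of the $j$th interval. It has rank at most $2d$ and absolute row sums at most $1$, so its trace is at most $2d$. Its trace is also at least $n/8$. Hence $n\le16d$.

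A family of compact intervals with no $n+1$ disjoint members can be pierced by $n$ points: take the infimum of the right endpoints, discard the intervals containing it, and repeat. Let $Z$ consist of $0$, $2$, and at most $16d$ points piercing all bad intervals.

No two consecutive points of $Z$ bound a bad interval. Otherwise, by continuity, a slightly smaller interval would be bad and would miss $Z$. This proves (16) for $f(y)=-(y-c)_+$, and it is an equality for affine $f$. Nonnegative combinations and bounded pointwise limits give every bounded concave $f$. ∎

### C.3. Proof of Theorem 3, part 1

We may assume $\Gamma\le2$, since the gap is at most $1$. The gap between optimal values is at most the gap for a policy attaining the optimal upper value. So fix a Markov policy.

*Interpolation.* Let $K_t^\pm$ be the extremal kernels, and put $K_t^\theta=(1-\theta)K_t^-+\theta K_t^+$. Let $W_t\in[0,1]$ be the value from time $t$ under $K^\theta$. Let $q_{t,s}$ be the law of $W_{t+1}(S_{t+1})$ given $S_t=s$, and write $\operatorname{dev}(q)=\min_cq(|y-c|)$.

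Differentiate the Bellman recursion. Since $K_t^+-K_t^-$ has total mass zero and $|K_t^+-K_t^-|\le(\Gamma-1)K_t^\theta$,
$$
\frac{dW_0}{d\theta}=\mathbb E^\theta\sum_t(K_t^+-K_t^-)(r_t+W_{t+1})(S_t,A_t)\le(\Gamma-1)(1+\Delta_0), \tag{17}
$$
where $\Delta_t(s)=\mathbb E^\theta[\sum_{j\ge t}\operatorname{dev}(q_{j,S_j})\mid S_t=s]$. It suffices to bound $\Delta_0$ uniformly in $\theta$.

*A one-dimensional recursion.* For each $t$, the laws $q_{t,s}$ satisfy the hypothesis of Lemma 3. Indeed, take $p$ to be $\alpha$ times the corresponding law under $P_t$. Let $Z_t$ be the resulting set. Define
$$
\mathcal Uf(x)=\sup\{q(f)+2\operatorname{dev}(q):q\text{ is a finitely supported law on }[0,2]\text{ with mean }x\}.
$$
For concave $f$, allowing all laws gives the same supremum, as one sees by taking conditional means on fine partitions. The operator $\mathcal U$ is monotone and convex in $f$, and $\mathcal Uf\ge f$. Since $\operatorname{dev}$ is concave in $q$, the function $\mathcal Uf$ is concave.

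Set $f_T=0$ and $f_t=\frac14R_{Z_t}f_{t+1}+\frac34\,\mathcal Uf_{t+1}$. These functions are bounded, nonnegative and concave. If $q=q_{t,s}$ has mean $x$, then (16) gives
$$
q(f_{t+1})+\operatorname{dev}(q)\le\tfrac12q(f_{t+1})+\tfrac12\,\mathcal Uf_{t+1}(x)\le f_t(x).
$$
Let $F=\max_t\sup f_t$. By concavity and nonnegativity on $[0,2]$, each function $f_t(x)+Fx$ is nondecreasing on $[0,1]$. The mean of $q_{t,s}$ is at most $W_t(s)$, because rewards are nonnegative. Backward induction therefore gives
$$
\Delta_t(s)\le f_t(W_t(s))+FW_t(s)\le2F .
$$

*Random rounding times.* Independently for each $j$, let $O_j=R_{Z_j}$ with probability $\frac14$, and $O_j=\mathcal U$ otherwise. Monotonicity and convexity give $f_t\le\mathbb E[O_t\cdots O_{T-1}0]$.

Fix these choices, and call step $j$ *free* if $O_j=\mathcal U$. Then $(O_t\cdots O_{T-1}0)(x)$ is the supremum of
$$
2\sum_{j\text{ free}}\mathbb E\operatorname{dev}(\text{law of }N_{j+1}\text{ given the past})
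$$
over finitely valued martingales in $[0,2]$ that start at $N_t=x$ and round to $Z_j$ at every step $j$ that is not free.

Append a final rounding to $\{0,2\}$. Mark the starting time and each time just after a rounding. At marked times the martingale takes at most $w=16d+2$ values. If a free step $j$ lies between consecutive marked times $j'<j''$, its term in the sum is at most
$$
\mathbb E|N_{j+1}-N_{j'}|\le\mathbb E|N_{j''}-N_{j'}| .
$$
Let $\ell$ be the longest run of free steps. Applying Lemma 2 to $N/2$ at the marked times bounds the supremum by $4\ell\,C_w'(\log_2(2T+2))^{2w+1}$.

Since $\Pr(\ell\ge n)\le T(3/4)^n$, we have $\mathbb E\ell=O(\log_22T)$. Thus $F=O_d((\log_22T)^{32d+6})$. Integrating (17) over $\theta\in[0,1]$ completes the proof. ∎

### C.4. Proof of Theorem 3, part 2

We build an uncontrolled time-varying chain that outputs a bit, which is paid as reward on the last transition. Fix an integer $L\ge1$. Choose $c\in[\frac12,1]$ with $(1-c2^{-L})^{2^L}=\frac12$.

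A device of depth $0$ tosses one fair coin. A device of depth $j$ performs $2^L$ rounds. Each round runs $L$ independent devices of depth $j-1$ and then tosses a coin with success probability $c$. The output is $1$ if, in some round, all $L+1$ results are $1$.

Each level of depth adds two states, "this round has failed" and "an earlier round succeeded". It multiplies the running time by at most $2^L(L+1)\le4^L$. So depth $j$ needs $2j+2$ states and at most $4^{Lj}$ steps.

If each inner device outputs $1$ with probability $x$, the outer device does so with probability
$$
\psi(x)=1-(1-cx^L)^{2^L}.
$$
We have $\psi(\frac12)=\frac12$ and $\psi'(\frac12)\ge cL\ge L/2$. By (1), changing every depth-$0$ coin to have success probability $\frac12\pm\frac{1-\alpha}{2}$ stays within the ambiguity set. Also, $(1-\alpha)/(\Gamma-1)\to\frac12$ as $\Lambda\downarrow1$. The chain rule gives
$$
\liminf_{\Lambda\downarrow1}\frac{V_T^+-V_T^-}{\Gamma-1}\ge\frac12\Big(\frac L2\Big)^j .
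$$
Take $j=\lfloor d/2\rfloor-1$ and $L=\lfloor(\log_2T)/(2j)\rfloor$, and pad with idle steps to reach horizon $T$. The chain has at most $d$ states, so each of its kernels has rank at most $d$. ∎
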